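# Omniprediction and Accuracy in Expectation: The Cost of Having Both

Claude

*Autonomous unpublished manuscript*

An omnipredictor competes with a benchmark class under every loss in a family. Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala [CGK+26] showed that the mean prediction of a perfect omnipredictor can miss the mean label by $1/4$. Such a bias is easy to detect, so one might expect it to be easy to remove.

> *Can an omnipredictor be made accurate in expectation while remaining an omnipredictor?*

The answer depends on the number $K$ of labels.

- **With three labels, the bias cannot be removed.** Given a perfect omnipredictor for all bounded proper losses, no finite sample budget suffices to bring its bias down to a constant $\delta<1/4$ without constant regret. For Lipschitz proper losses, regret $\varepsilon$ requires $\Omega(\varepsilon^{-(K-2)})$ samples.
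- **Reducing the bias can cost as much as loss outcome indistinguishability.** For losses with $m$ actions and $K\ge4$, both tasks take $\widetilde\Theta(mK/\varepsilon^2)$ samples. Already for $m=2$, reducing the bias is as hard as weak agnostic learning of halfspaces.
- **With two labels, it is exponentially cheaper.** Regret $\varepsilon$ and bias $\delta$ take about $\delta^{-3}\log(1/\varepsilon)$ samples, and this is nearly tight.

## 1 Introduction

Omnipredictors [GKR+22] are usually built from multigroup fairness guarantees [HKRR18], often by way of loss outcome indistinguishability (loss OI) [GHK+23]. The work of [CGK+26] determined how much fairness these notions require. Loss OI is equivalent to a form of calibrated multiaccuracy, whereas omniprediction does not imply even accuracy in expectation. Its authors suggest that algorithms which pass through loss OI may therefore be paying more than they need to.

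Their separation shows that a biased omnipredictor exists. It attaches no cost to unbiasedness: in their example, the constant $1/2$ is an unbiased omnipredictor. We study how far the separation can be strengthened.

Let $q$ be a predictor and $\mathcal L$ a family of proper losses. An *$(\mathcal L,\varepsilon,\delta)$-debiaser* receives $q$ and labeled samples. It must output a predictor $p$ whose expected loss exceeds that of $q$ by at most $\varepsilon$ for every loss in $\mathcal L$, and whose mean is within $\delta$ of the label distribution. Each requirement is cheap alone. The first is met by $p=q$, and the second by the empirical label distribution of $O(K/\delta^2)$ samples.

> *What does it cost to meet both?*

Let $\mathcal C_q$ consist of $q$ and all constant predictors. Call a pair $(q,\mathcal D)$ *perfect* if, under the distribution $\mathcal D$, the predictor $q$ is a zero-error omnipredictor against $\mathcal C_q$ for all bounded proper losses. On perfect pairs, debiasing is exactly the task of learning an $(\mathcal L,\mathcal C_q,\varepsilon)$-omnipredictor with bias at most $\delta$. All our lower bounds for $K\ge3$ hold on perfect pairs, where omniprediction alone needs no samples.

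### 1.1 Results Overview

**With three labels, the bias cannot be removed (Section 3).** In the multiclass setting, essentially all of the bias exhibited in [CGK+26] can be forced on every learner.

**Theorem 1.1.** *Fix $K\ge3$ and $\delta<1/4$. For small $\varepsilon$, debiasing for bounded $\lambda$-Lipschitz proper losses requires $\Omega((\sqrt\lambda/\varepsilon)^{K-2})$ samples. For all bounded proper losses, no finite number suffices, even when $\varepsilon$ is a small constant.*

The proof has three parts.

1. We start from a calibrated predictor and reveal the label on half of the population. This is the between-ness operation of [CGK+26], and it gives a perfect omnipredictor with bias close to $1/4$.
2. On the other half, the probabilities of $K-2$ rare labels serve as an address. We build a proper loss that looks up the right decision from the address, but only while the two common labels are predicted to be almost equally likely.
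3. A debiaser must break this near-tie at many addresses. It then loses the stored decisions, and it can recover them only by sampling those addresses.

**Debiasing can cost as much as loss OI (Section 4).** A loss OI learner for $\mathcal C_q$ is a debiaser, but it delivers much more, including calibration and multiaccuracy to accuracy $\varepsilon$. For losses with finitely many actions, the demand for constant bias already accounts for the whole cost.

**Theorem 1.2.** *Fix $0<\delta<1/4$. For $K\ge4$, small $\varepsilon$, and losses with $m$ actions, debiasing and loss OI both have sample complexity $\widetilde\Theta(mK/\varepsilon^2)$. A $\mathrm{poly}(K)$-time debiaser for $m=2$ and a small constant $\varepsilon$ would weakly learn halfspaces under a constant rate of adversarial label noise.*

**With two labels, debiasing is exponentially cheaper than loss OI (Section 5).** Loss OI forces bias $O(\varepsilon)$, so it needs $\Omega(\varepsilon^{-2})$ samples. Debiasing needs far fewer.

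**Theorem 1.3.** *For $K=2$ and all bounded proper losses, $\widetilde O(\delta^{-3}\log(1/\varepsilon))$ samples suffice for debiasing. For small $\delta$ and $\varepsilon\le\delta^4$, at least $\widetilde\Omega(\delta^{-3}\log^{1-O(\delta)}(1/\varepsilon))$ are necessary.*

Here the tildes hide one factor of $\log(\log(1/\varepsilon)/\delta)$. The algorithm mixes $O(\log(1/\varepsilon))$ nested corrections with doubling weights. Wherever one correction might do harm, the previous one has a certified gain that pays for it.

**Summary.** For a small constant $\delta$, the sample complexities are as follows.

| Labels and losses | Debiasing | Loss OI for $\mathcal C_q$ |
|---|---|---|
| $K=2$, proper | $\widetilde O(\log(1/\varepsilon))$ | $\widetilde\Theta(\varepsilon^{-2})$ [OKK25] |
| $K\ge3$, proper | impossible | impossible |
| fixed $K\ge4$, 1-Lipschitz proper | $\Omega(\varepsilon^{-(K-2)})$ | $\widetilde O(\varepsilon^{-(K-1)})$ [ROK26] |
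| $K\ge4$, $m$ actions | $\widetilde\Theta(mK/\varepsilon^2)$ | $\widetilde\Theta(mK/\varepsilon^2)$ |

We do not determine the exact exponent for Lipschitz proper losses.

### 1.2 Related Work

Besides [CGK+26], the closest work is that of Rivkin, Okoroafor and Kim [ROK26]. They determine the sample complexity of multiclass omniprediction for Lipschitz losses, prove a lower bound for Lipschitz proper losses, and show that omniprediction for all proper losses against two hypotheses is impossible when $K\ge3$. They also show that proper calibration together with a multiaccuracy condition needs $\Omega(\varepsilon^{-(K+2)/2})$ samples. Hu and Vadhan [HV25] gave earlier multiclass lower bounds.

We share with [ROK26] the strategy of hiding signs in a loss. Their bounds do not cover debiasing, where an omnipredictor is already in hand, no calibration is requested, and the bias may remain a constant.

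Recalibration asks for a calibrated predictor that nearly preserves the loss of a given one [KE17, GSTT25, HTY26]. The guarantees in these works are polynomial in $1/\varepsilon$. Exponentially small regret to a default strategy appears in the experts setting in [KP11], and our doubling weights are in that spirit.

Decision calibration for finitely many actions is due to [ZKS+21]. Gopalan, Hu and Rothblum [GHR24] connect *auditing* it to agnostic learning of halfspaces, whereas our reduction concerns *producing* a predictor. The upper bound in Theorem 1.2 combines known tools: the game-based method of [NRRX25, OKK25] and the smoothing of [ROK26]. The new part of that theorem is the hardness.

## 2 Preliminaries

Let $(\mathbf x,\mathbf y)\sim\mathcal D$ take values in $\mathcal X\times[K]$. Write $\Delta_K$ for the probability simplex and $e_y$ for its vertices. A predictor maps $\mathcal X$ to $\Delta_K$ and may be randomized; expectations include its coins. Our lower bounds allow randomized predictors, and our algorithms output them. The *expected accuracy error*, or bias, is
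$$\mathsf{EAE}(p)=\max_{a\in[0,1]^K}\big|\mathbf E\langle a,p(\mathbf x)-e_{\mathbf y}\rangle\big|.$$
This is a total variation distance. For $K=2$ it agrees with the definition in [CGK+26].

**Loss functions.** For $\ell:[K]\times\Delta_K\to[-1,1]$, put $\ell(u,v)=\sum_yu_y\ell(y,v)$. The loss is *proper* if $\ell(u,u)\le\ell(u,v)$ for all $u,v$, in which case the prediction itself serves as the optimal action. We use three families.

- $\mathcal L_{\rm prop}$ contains all proper losses with values in $[-1,1]$.
- $\mathcal L_{\rm Lip}(\lambda)$ contains those for which every $\ell(y,\cdot)$ is $\lambda$-Lipschitz in Euclidean norm.
- $\mathcal L_m$ contains the proper losses $\ell_A(y,v)=A_{k_A(v),y}$, where $A\in[-1,1]^{m\times K}$ and $k_A(v)$ is the first row $k$ minimizing $\langle A_k,v\rangle$.

For $\theta\in[0,1]$, the *threshold loss* $\ell_\theta(y,v)=(\theta-\mathbf 1[y=1])\mathbf 1[v_1>\theta]$ lies in $\mathcal L_2$. Its average over $\theta$ is $\frac12(v_1-\mathbf 1[y=1])^2$, up to a function of $y$.

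**Omniprediction and loss OI.** The *regret* of $p$ to $c$ under $\ell$ is $\mathbf E[\ell(\mathbf y,p(\mathbf x))-\ell(\mathbf y,c(\mathbf x))]$. An $(\mathcal L,\mathcal C,\varepsilon)$-*omnipredictor* has regret at most $\varepsilon$ for all $\ell\in\mathcal L$ and $c\in\mathcal C$. A predictor is $(\mathcal L,\mathcal C,\varepsilon)$-*loss OI* if, for all such $\ell$ and $c$,
$$\big|\mathbf E\langle\ell(\cdot,c(\mathbf x))-\ell(\cdot,p(\mathbf x)),\,e_{\mathbf y}-p(\mathbf x)\rangle\big|\le\varepsilon .$$
By properness, loss OI implies omniprediction. If $\mathcal L\supseteq\mathcal L_2$ and $\mathcal C$ contains the constants, it also implies $\mathsf{EAE}(p)\le\varepsilon$. To see this, take the loss with rows $\pm(2\cdot\mathbf 1_S-1)$ for a nonempty $S\subsetneq[K]$, and subtract the conditions for two constants that select different rows.

**Definition 2.1.** An *$(\mathcal L,\varepsilon,\delta)$-debiaser* receives $q$ and $n$ independent samples from $\mathcal D$. For every $(q,\mathcal D)$, with probability at least $2/3$, it outputs an $(\mathcal L,\{q\},\varepsilon)$-omnipredictor $p$ with $\mathsf{EAE}(p)\le\delta$. A debiaser *for perfect pairs* need only succeed on perfect pairs.

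From now on, regret means regret to $q$.

## 3 Debiasing and Multiclass Proper Losses

We first describe a construction shared by all our multiclass lower bounds. Let $\mathbf i$ be a random index, and let $q_i,p_i^*\in\Delta_K$ satisfy $p_i^*\le2q_i$ coordinatewise. The *reflected pair* $(q,\mathcal D)$ draws $\mathbf i=i$ and then chooses one of two halves with equal probability.

- On the *hidden half*, $\mathbf x=i$ and $\mathbf y\sim p_i^*$. We set $q(i)=q_i$.
- On the *revealed half*, $\mathbf y\sim2q_i-p_i^*$ and $\mathbf x=(i,\mathbf y)$. We set $q(i,y)=e_y$.

**Lemma 3.1.** *Every reflected pair is perfect. The regret of any $p$ under a proper loss $\ell$ is at least $\frac12\mathbf E[\ell(p^*_{\mathbf i},p(\mathbf i))-\ell(p^*_{\mathbf i},q_{\mathbf i})]$.*

*Proof.* On the revealed half, $q$ is optimal for every proper loss. This gives the second claim. It also shows that $q$ has no more loss than the predictor that outputs $q_{\mathbf i}$ on both halves. The law of $\mathbf y$ given $\mathbf i$ is $q_{\mathbf i}$, so that predictor has no more loss than any constant. ∎

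In this section and the next, given $\delta\in[0,1/4)$, fix $\eta>0$ such that
$$\tfrac14-11\eta-3\sqrt\eta>\delta .$$
The next lemma shows that a debiaser has to act on the hidden half.

**Lemma 3.2.** *Let $a\in[0,1]^K$ and $s(v)=\langle a,v\rangle$, and suppose that*
$$b:=\tfrac12\mathbf E[s(q_{\mathbf i})-s(p^*_{\mathbf i})]\ge\tfrac14-11\eta.$$
*Let $p$ have regret at most $\eta$ under the proper loss $\ell_s(y,v)=\frac12(s(v)-a_y)^2$. Then $\mathsf{EAE}(p)>\delta$ if either*

1. *$\mathbf E|s(q_{\mathbf i})-s(p(\mathbf i))|\le2\eta$, or*
2. *$s(p_i^*)=0$ for all $i$, and $\mathbf E\,(s(q_{\mathbf i})-s(p(\mathbf i)))_+\le2\eta$.*

*Proof.* The gain $\ell_s(p_i^*,q_i)-\ell_s(p_i^*,v)$ is at most $|s(q_i)-s(v)|$. When $s(p_i^*)=0$, it is at most $(s(q_i)-s(v))_+$. In either case, $p$ gains at most $2\eta$ conditional on the hidden half. It therefore loses at most $4\eta$ conditional on the revealed half, which means that $(s(p)-s(q))^2$ has conditional mean at most $8\eta$ there. Hence
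$$\mathbf E\,s(p(\mathbf x))\ge\mathbf E\,s(q(\mathbf x))-\eta-\tfrac12\sqrt{8\eta}\ge\mathbf E\,s(q(\mathbf x))-3\sqrt\eta .$$
Since $\mathbf E[s(q(\mathbf x))-a_{\mathbf y}]=b$, we get $\mathsf{EAE}(p)\ge b-3\sqrt\eta>\delta$. ∎

**Addresses.** Let $d=K-2\ge1$. For $v\in\Delta_K$, write $t(v)=v_1-v_2$ and $z(v)=(v_3,\dots,v_K)$. For an address $z\in[0,\eta/d]^d$ with coordinate sum $\kappa\le\eta$, define
$$v^+(z)=(1-\kappa,0,z),\qquad v^-(z)=(0,1-\kappa,z),\qquad v^0(z)=\tfrac12\big(v^+(z)+v^-(z)\big).$$
A Lipschitz proper loss can store one sign at each address of a fine grid.

**Lemma 3.3.** *Let $0<\alpha\le1\le\lambda$ and $r=\alpha/\sqrt\lambda$. Let $z_1,\dots,z_N$ be addresses at pairwise distance at least $2r$, and let $\sigma\in\{\pm1\}^N$. Put $q_i=v^0(z_i)$ and $p_i^*=v^{\sigma_i}(z_i)$. There is $\ell\in\mathcal L_{\rm Lip}(\lambda)$ such that, for all $i$ and $v\in\Delta_K$,*
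$$\ell(p_i^*,v)-\ell(p_i^*,q_i)\ge\frac{\alpha}{300}\,\mathbf 1[\sigma_it(v)\le-2\alpha].$$

*Proof.* The function $\psi(u)=(1-\|u\|^2)_+^3$ is $C^2$, and its gradient and Hessian have norm at most $6$. Set
$$g(z)=r^2\sum_i\sigma_i\,\psi\big((z-z_i)/r\big).$$
At most one term is nonzero at any point. So $g(z_i)=\sigma_ir^2$, $|g|\le r^2$, $\|\nabla g\|\le6r$ and $\|\nabla^2g\|\le6$. For $h\in[-1,1]$, define
$$F_h(t,z)=3\|z\|^2+h\,(\alpha t+g(z))-\tfrac12r^2h^2,\qquad F=\max_{|h|\le1}F_h .$$
Each $F_h$ is convex, so $F$ is convex. The unique maximizer $h^*$ is $(\alpha t+g(z))/r^2$ clipped to $[-1,1]$. Thus $F$ is differentiable, with
$$\nabla F=\nabla F_{h^*}=(0,6z)+h^*\cdot(\alpha,\nabla g).$$
Since $\|(\alpha,\nabla g)\|\le7\alpha$, this gradient is Lipschitz with constant $12+49\alpha^2/r^2\le61\lambda$.

Let $\Pi v=(t(v),z(v))$ and define
$$\ell(y,v)=-\tfrac1{300}\big[F(\Pi v)+\langle\nabla F(\Pi v),\Pi e_y-\Pi v\rangle\big].$$
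The map $\Pi$ has norm $\sqrt2$ and sends $\Delta_K$ into the unit ball, where $|F|\le5$ and $\|\nabla F\|\le13$. So the bracket is bounded by $31$ and is $(3\sqrt2\cdot61\lambda)$-Lipschitz in $v$. Moreover, $300(\ell(u,v)-\ell(u,u))$ is the Bregman divergence $D_F(\Pi u,\Pi v)\ge0$. Hence $\ell\in\mathcal L_{\rm Lip}(\lambda)$.

On the segment from $\Pi q_i$ to $\Pi p_i^*$ we have $z=z_i$ and $h^*=\sigma_i$. So $F$ is affine there, and $D_F(\Pi p_i^*,\Pi q_i)=0$. The left side of the claimed inequality therefore equals $D_F(\Pi p_i^*,\Pi v)/300\ge0$.

Now suppose $\sigma_it(v)\le-2\alpha$. Then $\sigma_i(\alpha t+g)\le-2\alpha^2+r^2\le-r^2$ at $\Pi v$, so $h^*=-\sigma_i$. The tangent plane of $F$ at $\Pi v$ is then also tangent to the convex function $F_{-\sigma_i}$, and lies below it. Consequently
$$D_F(\Pi p_i^*,\Pi v)\ge F_{\sigma_i}(\Pi p_i^*)-F_{-\sigma_i}(\Pi p_i^*)\ge2\alpha(1-\eta)\ge\alpha.\qquad∎$$

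**Theorem 3.4.** *For $K\ge3$ and $\delta<1/4$ there is $c=c(K,\delta)>0$ with the following property. For all $0<\varepsilon\le c$ and $\lambda\ge1$, every $(\mathcal L_{\rm Lip}(\lambda),\varepsilon,\delta)$-debiaser for perfect pairs uses at least $c(\sqrt\lambda/\varepsilon)^{K-2}$ samples. In particular, there is no $(\mathcal L_{\rm prop},c,\delta)$-debiaser for perfect pairs with a finite sample budget.*

*Proof.* Set $\alpha=3000\varepsilon/\eta^2$ and $r=\alpha/\sqrt\lambda$. Take the addresses $z_i$ in $(2r\mathbb Z)^d\cap[0,\eta/d]^d$. Their number is
$$N\ge\big(\eta\sqrt\lambda/(2d\alpha)\big)^d.$$
For small $c$ we have $\varepsilon\le\alpha\le\eta$ and $N\ge80/\eta^4$. We show that $n\le\eta N/2$ samples do not suffice.

Draw the signs $\sigma_i$ independently with $\Pr[\sigma_i=1]=\eta$. Use the reflected pair with $\mathbf i$ uniform, $q_i=v^0(z_i)$ and $p_i^*=v^{\sigma_i}(z_i)$. The predictor $q$ does not depend on $\sigma$.

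Take $a=(1,0,\frac12,\dots,\frac12)$, so that $s=(1+t)/2$ and $\ell_s\in\mathcal L_{\rm Lip}(1)$. By Markov's inequality, with probability at least $0.95$ at most a $20\eta$ fraction of the signs are positive. In that case $b\ge\frac14(1-41\eta)\ge\frac14-11\eta$.

Let $p$ be the output, and let $\mu=\Pr[|t(p(\mathbf i))|\ge2\alpha]$. If $\mu<\eta$, then $\mathbf E|s(q_{\mathbf i})-s(p(\mathbf i))|\le\alpha+\mu/2\le2\eta$. By Lemma 3.2, the debiaser then fails whenever the bound on $b$ holds.

Now condition on a sample and an output with $\mu\ge\eta$. The signs at indices absent from the sample keep their independent prior laws. Let
$$Z=\frac1N\sum_{i\text{ absent}}\Pr[\sigma_it(p(i))\le-2\alpha],$$
where the probabilities are over the coins of $p$. Each value of each sign has probability at least $\eta$, so $\mathbf EZ\ge\eta(\mu-n/N)\ge\eta^2/2$. The variance of $Z$ is at most $1/(4N)$. By Chebyshev's inequality, $Z\ge\eta^2/4$ with probability at least $0.95$. Lemmas 3.1 and 3.3 then give regret at least $\alpha\eta^2/2400>\varepsilon$.

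The success probability, averaged over $\sigma$, is thus at most $0.1$. The last claim follows by letting $\lambda\to\infty$. ∎

**Remark 3.5.** If we name each index by its vector $q_i$, all these instances share one domain and one predictor $q$. So the impossibility holds for a single fixed class $\mathcal C_q$.

The theorem also shows that an equivalence between loss OI and calibrated multiaccuracy, like that of [CGK+26], depends on having constants in the benchmark class. Against $\{q\}$ alone, $p=q$ is perfectly loss OI. Yet for $K\ge3$, no learner can achieve approximate loss OI for $\mathcal L_{\rm prop}$ together with small bias.

## 4 Debiasing and Loss OI

We turn to losses with $m$ actions. The lower bound stores $\Omega(mK)$ signs in one loss and makes each of them cost $\Omega(\varepsilon^{-2})$ samples to learn.

**Theorem 4.1.** *For every $\delta<1/4$ there is $c=c(\delta)>0$ such that, for all $K\ge4$, $m\ge2$ and $0<\varepsilon\le c$, every $(\mathcal L_m,\varepsilon,\delta)$-debiaser for perfect pairs uses at least $c\,mK/\varepsilon^2$ samples.*

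*Proof.* **The distributions.** Let $M=\lfloor m/2\rfloor$, $z_j=j/(4M)$ and $\gamma=20\varepsilon/\eta$. Take $c$ small enough that $\gamma\le\eta/4$. The index $i=(j,k)$ is uniform on $[M]\times\{4,\dots,K\}$, a set of size $N\ge mK/12$.

Let $u_{jk}\in\Delta_K$ put mass $z_j$ on label $4$ and, if $k\ge5$, mass $1/4$ on label $k$. It splits the remaining mass, which is at least $1/2$, equally between labels $2$ and $3$. For uniform $\sigma\in\{\pm1\}^N$, use the reflected pair $(q,\mathcal D_\sigma)$ given by
$$q_i=(\tfrac12-\eta)e_1+(\tfrac12+\eta)u_i,\qquad p_i^*=u_i+\gamma\sigma_i(e_2-e_3).$$
With $s(v)=v_1$ we have $b=\frac14-\frac\eta2$.

Both $p_i^*$ and $2q_i-p_i^*$ give each of the labels $2$ and $3$ mass at least $\eta/4$. Bounding KL divergence by $\chi^2$ divergence, flipping one sign changes $\mathcal D_\sigma$ by at most $32\gamma^2/(\eta N)$ in KL divergence. Suppose that
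$$n\le\eta^3N/(1600\gamma^2).$$
By Pinsker's inequality, flipping one sign then changes the law of the output by at most $\eta/10$ in total variation.

**The loss.** Define affine functions on $\Delta_K$ by
$$B_j(v)=2z_jv_4-z_j^2(1-v_1),\qquad T(v)=\tfrac5\eta\big(\tfrac12-\eta-v_1\big),$$
$$\phi_k(v)=4v_k\quad(k\ge5),\qquad \phi_4(v)=1-v_1-4\sum_{k\ge5}v_k .$$
Then $B_{j'}(u_{jk})=z_j^2-(z_j-z_{j'})^2$ and $\phi_{k'}(u_{jk})=\mathbf 1[k'=k]$. At $q_{jk}$ these values are multiplied by $\frac12+\eta$, and $T$ vanishes. Put
$$P_j(v)=\tau\sum_k\sigma_{jk}\big(\phi_k(v)-T(v)\big),$$
with $\tau>0$ so small that $|P_j|\le\min\{\gamma,1/(100M^2)\}$ on $\Delta_K$ for every $\sigma$. The actions are the pairs $(j,h)\in[M]\times\{\pm1\}$, in a fixed order. Action $(j,h)$ has utility
$$U_{j,h}(v)=B_j(v)+h\big(v_2-v_3+P_j(v)\big)$$
and loss $-U_{j,h}(e_y)/2\in[-1,1]$. Call $h$ its *sign*.

At both $q_{jk}$ and $p^*_{jk}$, the value $B_j$ exceeds every other $B_{j'}$ by at least $1/(32M^2)$. Also, $v_2-v_3+P_j(v)$ has sign $\sigma_{jk}$ at both points. So $(j,\sigma_{jk})$ is the unique best action at both. At $p_{jk}^*$, every action of sign $-\sigma_{jk}$ is worse by at least $4\gamma-2\gamma$ in utility. Lemma 3.1 gives
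$$\text{regret}\ \ge\ \tfrac\gamma2\Pr[p(\mathbf i)\text{ selects an action of sign }-\sigma_{\mathbf i}].\tag{1}$$

Call $v$ *low* if $v_1\le\frac12-2\eta$. For low $v$ we have $T(v)\ge5>\phi_k(v)$. Changing $\sigma_{jk}$ from $-1$ to $+1$ then lowers $U_{j,+}(v)$, raises $U_{j,-}(v)$, and leaves all other utilities unchanged. If $v$ selected a negative action before the change, it still does afterwards. Thus *a low prediction cannot select sign $\sigma_{jk}$ for both values of $\sigma_{jk}$.*

**The success probability.** For an output $p$, define
$$\mu_i=\Pr[p(i)\text{ is low}],\qquad \nu_i(\sigma)=\Pr[p(i)\text{ is low and selects sign }\sigma_i],$$
and let $\mu$ and $\nu(\sigma)$ be their averages over $i$. Writing $\sigma^i$ for $\sigma$ with sign $i$ flipped, we have just shown that $\nu_i(\sigma)+\nu_i(\sigma^i)\le\mu_i$.

Let $Y_i=\nu_i(\sigma)/\mu$ if $\mu\ge\eta$, and $Y_i=0$ otherwise. Then $0\le Y_i\le1/\eta$. Pairing $\sigma$ with $\sigma^i$ and using the total variation bound gives
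$$\mathbf EY_i\le\tfrac12\mathbf E\big[\mathbf 1[\mu\ge\eta]\,\mu_i/\mu\big]+\tfrac1{20}.$$
So the average $Y$ of the $Y_i$ satisfies $\mathbf EY\le0.55$.

Suppose the debiaser succeeds. Averaging the threshold losses shows that its regret under $\ell_s$ is at most $\varepsilon\le\eta$. Since $\mathbf E(s(q_{\mathbf i})-s(p(\mathbf i)))_+\le\eta+\mu$, Lemma 3.2 forces $\mu\ge\eta$. By (1), $\mu-\nu(\sigma)\le2\varepsilon/\gamma=\eta/10$, so $Y\ge0.9$. The success probability is therefore at most $0.55/0.9<2/3$. ∎

For the matching upper bound we use a standard fact (see [NRRX25, OKK25]).

**Lemma 4.2.** *Let $\mathcal W$ be a finite family of tests $w:\mathcal X\times\Delta_K\to[-1,1]^K$. From $O(\varepsilon^{-2}\log(2|\mathcal W|))$ samples one can find, with probability $0.9$, a predictor $u$ with $|\mathbf E\langle w(\mathbf x,u(\mathbf x)),e_{\mathbf y}-u(\mathbf x)\rangle|\le\varepsilon$ for all $w\in\mathcal W$.*

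*Proof.* Run Hedge over $\pm\mathcal W$, with one round per sample, and let $\bar w$ be its current mixture. Fix a finite $\varepsilon/2$-net of $\Delta_K$ in $\ell_1$. For each $x$, the minimax theorem gives a random net point $u(x)$ with $\mathbf E\langle\bar w(x,u(x)),e_y-u(x)\rangle\le\varepsilon/2$ for every $y$. Indeed, against a known label distribution, the nearest net point achieves this.

Reward each test with the same expression, evaluated for that test at the next sample. Every test has average reward at most $\varepsilon/2+O(\sqrt{\log(2|\mathcal W|)/n})$. Azuma's inequality and a union bound transfer this estimate to the population, for the uniform mixture of the rounds' predictors. ∎

**Theorem 4.3.** *For any $q$, $O(mK\varepsilon^{-2}\log(mK/\varepsilon))$ samples suffice to learn, with probability $2/3$, an $(\mathcal L_m,\mathcal C_q,\varepsilon)$-loss OI predictor with $\mathsf{EAE}\le\varepsilon$.*

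*Proof.* It suffices to achieve error $O(\varepsilon)$. We apply Lemma 4.2 and output $p=(1-\varepsilon)u+\varepsilon\boldsymbol\zeta$, where $\boldsymbol\zeta$ is independent and uniform on $\Delta_K$. Replacing $e_{\mathbf y}-p$ by $e_{\mathbf y}-u$ costs $O(\varepsilon)$. Let $\tilde A$ denote $A$ with its entries rounded toward zero to multiples of $\tau=\varepsilon^3/(8Km^2)$. We use three kinds of tests.

*Constants.* The $2^K$ tests $\mathbf 1_S$ control $\mathsf{EAE}(p)$, and hence the term $\ell(\cdot,c)$ for every constant $c$.

*The hypothesis $q$.* A set of $J$ linear forms in $D$ variables has at most $(2J+1)^D$ sign patterns. So on $n_0$ points, the maps $k_A\circ q$ have at most $(2n_0m^2+1)^{mK}$ restrictions. The sets on which two such maps disagree thus form a class of VC dimension $O(mK\log(mK))$. Draw a separate sample of size $n_0=O(mK\log(mK)\,\varepsilon^{-1}\log(2/\varepsilon))$. By the $\varepsilon$-net theorem, with probability $0.9$, any two maps that agree on it disagree on mass at most $\varepsilon$.

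For one map $k$ per restriction and every rounded matrix, include the test $x\mapsto\tilde A_{k(x)}$. These tests approximate every $\ell_A(\cdot,q(\mathbf x))$ to within $O(\varepsilon)$ in expected $\ell_\infty$ norm.

*The predictor's own actions.* Include the tests $u\mapsto\mathbf E_{\boldsymbol\zeta}\,\ell_{\tilde A}(\cdot,(1-\varepsilon)u+\varepsilon\boldsymbol\zeta)$. Fix $u$. If $A$ and $\tilde A$ select rows $k$ and $k'$ at $p$, then $w=A_{k'}-A_k$ satisfies $0\le\langle w,p\rangle\le2\tau$.

Consider a fixed pair of rows with $\|w\|_\infty>\varepsilon$. If the entries of $w$ span a range of less than $\varepsilon/2$, this event is impossible. Otherwise $\langle w,p\rangle$ has density at most $2K/\varepsilon^2$, because a section of a $(K-1)$-dimensional convex body has volume at most $K-1$ times the body's volume divided by its width in the normal direction. The event then has probability at most $\varepsilon/m^2$. A union bound over pairs gives $\mathbf E_{\boldsymbol\zeta}\|\ell_A(\cdot,p)-\ell_{\tilde A}(\cdot,p)\|_\infty=O(\varepsilon)$.

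Both terms in the definition of loss OI are therefore $O(\varepsilon)$, and $\log|\mathcal W|=O(mK\log(mK/\varepsilon))$. ∎

For two actions, polynomially many samples suffice, but there is a computational obstacle. Tiegel [Tie23] proved the following, assuming that approximating GapSVP or SIVP within polynomial factors takes exponential quantum time. For all constants $\varepsilon,c>0$, no polynomial-time algorithm finds a classifier of any form with error at most $\frac12-c$ on every distribution for which some halfspace has error below $\varepsilon$.

**Theorem 4.4.** *For every $\delta<1/4$ there are $\varepsilon,c>0$ with the following property. Suppose an $(\mathcal L_2,\varepsilon,\delta)$-debiaser for perfect pairs runs in time $\mathrm{poly}(K)$ on efficiently computable $q$ and outputs efficiently computable predictors. Then a polynomial-time algorithm achieves error $\frac12-c$ whenever some halfspace has error below $\varepsilon$.*

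*Proof.* Let $\varepsilon=\eta^2/100$, and let $P$ be the distribution of labeled examples $(\xi,\sigma)$. After appending a constant coordinate, perturbing the threshold and rescaling each example, we may assume that $\xi\in[-1,1]^d$ and $P[\sigma\langle w,\xi\rangle\le0]\le\varepsilon$ for some $w$. We may also assume $P[\sigma=-1]\ge\frac12$, by trying both orientations of the labels.

Keep every negative example, and keep each positive example with probability $\eta$. The resulting law $P'$ has density in $[\eta,2]$ with respect to $P$, and $P'[\sigma=1]\le2\eta$.

Let $K=d+2$, and give $\xi$ the address $z_\xi=\eta(\mathbf 1+\xi)/(2d)$. Use the reflected pair with index $\xi\sim P'$, $q_\xi=v^0(z_\xi)$ and $p^*_\xi=\mathbf E[v^\sigma(z_\xi)\mid\xi]$. We can sample it by drawing the label from $v^\sigma(z_\xi)$ on the hidden half and from $v^{-\sigma}(z_\xi)$ on the revealed half. With $s=(1+t)/2$, we have $b\ge\frac14(1-5\eta)$. Up to a function of $y$, the loss $\ell_s$ is the average of the two-action losses $(\theta-a_y)\mathbf 1[s(v)>\theta]$. So by Lemma 3.2, a successful output has $P'[|t(p(\xi))|\ge\eta]\ge\eta$.

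Consider actions $h=\pm1$ with utility
$$h\Big(t(v)+\tau\big\langle w,\tfrac{2d}\eta z(v)-\mathbf 1\big\rangle\Big),$$
where $\tau>0$ makes the second term at most $\varepsilon$ in absolute value on $\Delta_K$. The loss is $-\frac12$ times the utility.

On the hidden half, $q$ selects $\sigma$ except with probability $2\varepsilon$, so its utility is at least $\mathbf E[1-\kappa]-5\varepsilon$. Let $Z=P'[\sigma t(p(\xi))\le-\eta]$. On this event $p$ selects $-\sigma$, so its utility is at most $\mathbf E[1-\kappa]-Z+\varepsilon$. Lemma 3.1 gives $(Z-6\varepsilon)/4\le\varepsilon$, that is, $Z\le10\varepsilon$.

Predict the sign of $t(p(\xi))$ when $|t(p(\xi))|\ge\eta$, and flip a coin otherwise. Under $P$, the error is at most
$$\frac12-\frac12\Big(\frac{\eta-10\varepsilon}2-\frac{10\varepsilon}\eta\Big)\le\frac12-\frac\eta6 .$$
Repeating a constant number of times, fixing the coins at random and validating on fresh examples gives a deterministic classifier with $c=\eta/24$. ∎

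## 5 Debiasing and Binary Labels

Here labels lie in $\{0,1\}$, predictions lie in $[0,1]$, and $L=\lceil\log_2(4/\varepsilon)\rceil$ with $\varepsilon,\delta\in(0,1)$.

We use the threshold representation of proper losses [Sch89]. For $\ell\in\mathcal L_{\rm prop}$, the function $\ell(0,v)-\ell(1,v)$ is nondecreasing with values in $[-2,2]$. Writing it as a mixture of steps gives a nonnegative measure $\nu$ of mass at most $4$, on pairs $(\theta,\succ)$ with $\succ$ either $>$ or $\ge$, such that
$$\ell(y,v)=\ell(y,0)+\int(\theta-y)\mathbf 1[v\succ\theta]\,d\nu .\tag{2}$$

**Theorem 5.1.** *For binary labels there is an $(\mathcal L_{\rm prop},\varepsilon,\delta)$-debiaser that uses $O(\delta^{-3}L\log(L/\delta))$ samples.*

*Proof.* Let $w=1/\lceil6/\delta\rceil$. We construct $p'\le q$ with regret at most $\varepsilon$ and $\mathbf E[p'-\mathbf y]\le4w$. By symmetry we also get $p''\ge q$ with regret at most $\varepsilon$ and $\mathbf E[p''-\mathbf y]\ge-4w$. Some random mixture of the two has bias at most $4w$, and every mixture has regret at most $\varepsilon$. With $O(w^{-2})$ fresh samples we estimate both signed biases to within $w$, with probability $0.9$. We then choose a mixture with bias at most $6w\le\delta$.

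**Concentration.** Hats denote empirical quantities, and $\mathbf 1_I$ abbreviates $\mathbf 1[q(\mathbf x)\in I]$. For a class of events $E$ of constant VC dimension, the relative deviation inequalities [BBL05, Theorem 5.1] give, with probability $0.9$ and uniformly over the class,
$$|P(E)-\hat P(E)|=O\Big(\sqrt{\hat P(E)\log n/n}+\log n/n\Big).$$
Apply this to the events $\{q\in I,\mathbf y=y\}$ and use the AM–GM inequality. For all intervals $I$ and all $\theta\in[0,1]$, we obtain
$$\big|\mathbf E[(\theta-\mathbf y)\mathbf 1_I]-\hat{\mathbf E}[(\theta-\mathbf y)\mathbf 1_I]\big|\le w\hat P(I)+\rho,\qquad \rho=\frac{C\log n}{wn},\tag{3}$$
where $C$ is an absolute constant. The stated sample size ensures $(3L+4)\rho\le w^2$.

**The predictor.** Partition $(0,1]$ into bins $B=(a,a+w]$. For an interval $I\subseteq B$, let $T(I)=\hat{\mathbf E}[(a-w-\mathbf y)\mathbf 1_I]$. By (3),
$$\mathbf E[(a-\mathbf y)\mathbf 1_I]\ge T(I)-\rho,\qquad \mathbf E[(q-\mathbf y)\mathbf 1_I]\le T(I)+3w\hat P(I)+\rho.\tag{4}$$
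Call $B$ *active* if $T(B)>3(L+1)\rho$. An *upper segment* is an upward-closed subset of $B$, possibly empty. For an active bin and $0\le j\le L$, let $U_j$ be the union of all upper segments $U$ with $T(U)\le3j\rho$. The sets $U_j$ increase with $j$. Since the sample is finite, $T(U_j)\le3j\rho$.

Put $A_j=B\setminus U_j$ and
$$v_j=\hat{\mathbf E}[\mathbf y\mid q\in A_j]+w+\rho/\hat P(A_j).$$
Since $T(A_j)>\rho$, this is well defined and $0<v_j<a$. By (3),
$$0\le\mathbf E[(v_j-\mathbf y)\mathbf 1_{A_j}]\le2w\hat P(A_j)+2\rho.\tag{5}$$
On input $x$, the predictor $p'$ draws $j$ with probability $\pi_j=2^j/(2^{L+1}-1)$. If $q(x)$ lies in the set $A_j$ of an active bin, it outputs $v_j$. Otherwise it outputs $q(x)$.

**Bias.** By (4) and (5), each bin contributes at most $3w\hat P(B)+(3L+4)\rho$ to $\mathbf E[p'-\mathbf y]$, whether or not it is active. Points with $q=0$ contribute at most zero. The total is at most $4w$.

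**Regret.** By (2), it suffices to show that for every $(\theta,\succ)$,
$$G:=\mathbf E\big[(\theta-\mathbf y)\mathbf 1[q\succ\theta,\ p'\not\succ\theta]\big]\ge-\varepsilon/4 .$$
Inactive bins and bins below $\theta$ contribute nothing. In an active bin with $\theta\le a$, index $j$ contributes only if $\theta\ge v_j$. Its contribution is then $\pi_j\mathbf E[(\theta-\mathbf y)\mathbf 1_{A_j}]$, which is nonnegative by (5).

There remains at most one active bin, the one containing $\theta$. Let $V=\{v\in B:v\succ\theta\}$. Index $j$ contributes $\pi_j\mathbf E[(\theta-\mathbf y)\mathbf 1_{V\setminus U_j}]$. Let $h$ be the largest index with $U_h\subsetneq V$; if there is none, all contributions vanish. By the definition of $U_h$, we have $T(V)>3h\rho$. Indices above $h$ contribute zero, and for $j\le h$, (4) gives
$$\mathbf E[(\theta-\mathbf y)\mathbf 1_{V\setminus U_j}]\ge T(V)-T(U_j)-\rho\ge(3(h-j)-1)\rho .$$
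Only index $h$ can contribute a negative amount. If $h\ge1$, index $h-1$ pays for it, since $2\rho\pi_{h-1}=\rho\pi_h$. If $h=0$, then $G\ge-\pi_0\ge-\varepsilon/4$. ∎

The doubling cannot be sped up by much. In particular, even for binary labels, no finite sample budget allows debiasing with zero regret.

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that, for $\delta\le c$ and $\varepsilon\le\delta^4$, every binary $(\mathcal L_2,\varepsilon,\delta)$-debiaser uses at least $c\,\delta^{-3}L^{1-C\delta}/\log(L/\delta)$ samples.*

The factor $L^{C\delta}$ is $O(1)$ unless $\varepsilon$ is doubly exponentially small in $1/\delta$.

*Proof.* Let $\gamma=10\delta$, $R=\lfloor1/(8\gamma)\rfloor$, $W=\lfloor L/20\rfloor$, $N=RW$ and $\zeta=\gamma/(50W)$. The point $\mathbf x=(k,j)$ is uniform on $[R]\times[W]$, and we call $k$ its *cluster*. With $\theta_k=\frac14+4\gamma k$, set
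$$q(k,j)=\theta_k+j\zeta,\qquad p^*(k,j)=\mathbf E[\mathbf y\mid k,j]=\theta_k+\gamma\sigma_{kj}.$$
The signs are independent, with $\Pr[\sigma_{kj}=1]=1/4$. By Chebyshev's inequality, $\mathbf E[q-\mathbf y]\ge\gamma/4$ except with probability $16/N$. The regret under $\ell_\theta$ is
$$\mathbf E\big[(p^*-\theta)(\mathbf 1[q>\theta]-\mathbf 1[p>\theta])\big].\tag{6}$$

**Every sign stays uncertain.** Let $\beta=10\gamma$, and suppose that $n\le N^{1-8\beta}/(64\beta^2\ln N)$. Since $N=\Theta(L/\delta)$, it suffices to show that the debiaser fails.

Given $\sigma$, the log-likelihood ratio $\Lambda$ for one sign is a sum of $n$ independent terms $X$. They satisfy $|X|\le\beta$, and both $|\mathbf EX|$ and $\mathbf EX^2$ are at most $\beta^2/N$. For $s=8\ln N$, this gives $\mathbf Ee^{\pm sX}\le\exp(2s^2\beta^2e^{s\beta}/N)$, and so
$$\Pr[|\Lambda|>\tfrac12]\le2e^{-s/2+s/4}=2/N^2.$$
Except with probability $2/N$, all the ratios are thus at most $1/2$ in absolute value. Fix such a sample and the output $p$. The signs are conditionally independent, and each is positive with probability in $[1/8,1/2]$.

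**Fast growth is risky.** Let $F_{kj}=\Pr[p(k,j)\le q(k,j)-\zeta/2]$. Call cluster $k$ *steep* if, for some $j$,
$$F_{kj}>2\sum_{j'>j}F_{kj'}+2N\varepsilon/\gamma .$$
For such a $j$, take $\theta=q(k,j)-\zeta/2$. In every other cluster, $q$ and $p^*$ lie on the same side of $\theta$, so the contribution to (6) is nonnegative. If $\sigma_{kj}=1$, then $N$ times the regret is at least
$$0.98\gamma F_{kj}-1.02\gamma\sum_{j'>j}F_{kj'}+\gamma\sum_{j'<j}(-\sigma_{kj'})\Pr[p(k,j')>\theta].$$
The first two terms total more than $N\varepsilon$. The last sum stochastically dominates a symmetric random variable, so it is nonnegative with probability at least $1/2$, independently of $\sigma_{kj}$. Each steep cluster therefore causes failure with probability at least $1/16$, through an event that depends only on its own signs. If more than $R/100$ clusters are steep, the success probability is at most $(15/16)^{R/100}$.

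**Slow growth leaves the bias.** Suppose at most $R/100$ clusters are steep and the regret is at most $\varepsilon$. We bound $\mathbf E(q-p)_+$ by four terms.

- Moves shorter than $\zeta/2$ contribute at most $\gamma/100$.
- In a cluster that is not steep, the tail sums $S_j=\sum_{j'\ge j}F_{kj'}$ satisfy $S_j\le3S_{j+1}+2N\varepsilon/\gamma$. Longer moves in these clusters thus contribute at most $3^WR\varepsilon/\gamma$. This is at most $\gamma/100$, since $\varepsilon\le\delta^4$.
- At $\theta=\theta_k-2\gamma$, the values $q$ and $p^*$ always lie on the same side of $\theta$, and $|p^*-\theta|\ge\gamma$. By (6), moves from cluster $k$ to values at most $\theta$ have mass at most $\varepsilon/\gamma$. Over all $k$, they contribute at most $R\varepsilon/\gamma\le\gamma/100$.
- The remaining moves lie in steep clusters and have length at most $3\gamma$. They contribute at most $3\gamma/100$.

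Whenever $\mathbf E[q-\mathbf y]\ge\gamma/4$, we conclude that $\mathsf{EAE}(p)\ge0.19\gamma>\delta$.

In total, the success probability is at most $18/N+(15/16)^{R/100}$, which is below $2/3$ for small $c$. ∎
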